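# ON THE DETERMINISTIC COMPLEXITY OF CHANDRASEKHAR-TYPE EQUATIONS AND AN ORDER-OPTIMAL INEXACT TWO-STEP NEWTON-TYPE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the equation $x=1+\lambda\,x\,\mathcal Kx$, where $0\ne\lambda\le 1/2$ and the kernel is nonnegative with $\mathcal K(s,t)+\mathcal K(t,s)=1$. We determine how many applications of $\mathcal K$ a deterministic algorithm needs, for the worst kernel, to find the minimal positive solution with relative error $\varepsilon\le1/2$ in $L^1[0,1]$. Up to absolute multiplicative and additive constants, the number is
$$\frac{\log(1/\varepsilon)}{\log\big(2+\log(1/\varepsilon)/|\log(1-2\lambda)|\big)}.$$
In particular, $O(\log(1/\varepsilon))$ applications suffice uniformly in the kernel and the albedo, including the singular case $\lambda=1/2$. The upper bound is attained by an inexact two-step Newton-type method with an explicit starting iteration, and it is independent of the discretization. The lower bound already holds for continuous kernels with values in $(0,1)$. For $0<\lambda<1/2$ and measurable kernels, we also show that no deterministic algorithm with a bounded number of applications can guarantee a better approximation of the second positive solution than the minimal solution itself provides.

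*Mathematics Subject Classification.* 65J15, 65R20, 65Y20, 45G10.

*Key words and phrases.* Inexact two-step Newton-type method, Chandrasekhar-type integral equation, conservative case, Krylov method, optimal complexity.

## 1. Introduction

The subject of this paper is the cost of solving the equation

$$x(s)=1+\lambda\,x(s)\int_S\mathcal K(s,t)\,x(t)\,d\mu(t),\tag{1.1}$$

where $(S,\mu)$ is a probability space, $\lambda\neq0$ is real, and the measurable kernel is *complementary*:

$$0\le \mathcal K(s,t)\le1,\qquad \mathcal K(s,t)+\mathcal K(t,s)=1.\tag{1.2}$$

A nonnegative integrable free term in place of $1$ can be absorbed into $\mu$ and $\lambda$. A quadrature rule with positive weights corresponds to a discrete $\mu$. The kernel $s/(s+t)$ on $(0,1]$ gives the $H$-equation of radiative transfer with albedo $2\lambda$ [6]. Existence and multiplicity for this equation and its generalizations are studied in [1], [2], [7], [12], [14].

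Equation (1.1) has a positive integrable solution exactly when $\lambda\le1/2$, and then it has a minimal one, $x^\star$ (see Remark 2.2). In the conservative case $\lambda=1/2$ the linearization at $x^\star$ is singular.

Argyros and Hilout [3] analyzed methods in which a Newton step $y_n$ is followed by a correction $y_n-z_n$. Their first application is to the class (1.1), with continuous kernels satisfying $0<\mathcal K<1$. They verify their convergence conditions for the kernel $s/(s+t)$ at $\lambda=1/4$, with $z_n$ a small multiple of the second derivative applied to the Newton step. This suggests two questions. Can one method of this kind handle every complementary kernel on the whole range of solvability? And how does its cost compare with that of the best possible method?

The standard methods deteriorate as $\lambda\to1/2$. At $\lambda=1/2$, successive substitution needs order $1/\varepsilon$ steps to reach accuracy $\varepsilon$. Newton's method needs order $\log(1/\varepsilon)$ linear solves, with inverses whose norms grow geometrically (Example 4.1).

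Several remedies are known. For the classical kernel there are iterations based on the known integral of $x^\star$ [5], [6]. The related Riccati equation of transport theory can be treated by shifts and by fast Newton steps that exploit its Cauchy structure [4], [11]. For general quadratic vector equations there are monotone Newton iterations [21] and the Perron iteration [18]. Anderson acceleration at the singular point is studied in [8]. We know of no earlier logarithmic bound on the number of kernel applications that is uniform over (1.2) and over $\lambda$, and of no lower bound for this class.

As in Chandrasekhar's alternative form of the $H$-equation [6], we first rewrite the problem. Let $\mathcal K^*$ have the transposed kernel, put $u=\sqrt{|\lambda|}\,x$, and set

$$K=\mathcal K^*,\quad c=\sqrt{(1-2\lambda)/\lambda}\quad(0<\lambda\le\tfrac12),\qquad K=\mathcal K,\quad c=1/\sqrt{|\lambda|}\quad(\lambda<0).$$

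Then $x^\star$ corresponds to the unique positive solution $u^\star$ of

$$F(u):=Y(u)-1=0,\qquad Y(u):=u\,(c+Ku).\tag{1.3}$$

A starting point is produced by the explicit iteration

$$v_{n+1}=\frac{v_n}{12}\Big(11+Y(v_n)^{-1/4}\Big).\tag{1.4}$$

It is then refined by the inexact two-step Newton–Krylov method (ITSNKM):

$$\begin{aligned}
y_n&=u_n+d_n, &&\Big\|\frac{F(u_n)+F'(u_n)d_n}{\sqrt{Y(u_n)}}\Big\|_2\le\varepsilon_n\Big\|\frac{F(u_n)}{\sqrt{Y(u_n)}}\Big\|_2,\\
u_{n+1}&=y_n-z_n, && z_n=\frac{F(y_n)}{c+Ky_n}.
\end{aligned}\tag{1.5}$$

The first line is an inexact Newton step [9], computed by GMRES [22]. For an exact step, $F(y_n)=\frac12F''(u_n)(y_n-u_n)^2$. Thus $z_n$ has the form used in [3, (3.4)], with the constant multiplier replaced by a function. It acts as a smoothing step, as in [15].

We measure cost by the number of applications $f\mapsto \mathcal Kf$. Define

$$E=\log\frac1\varepsilon,\qquad \Lambda=|\log(1-2\lambda)|=\log\Big(1+\frac2{c^2}\Big),\qquad \Psi_\Lambda(E)=\frac{E}{\log(2+E/\Lambda)},\tag{1.6}$$

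with $\Lambda=\infty$ and $E/\Lambda=0$ when $\lambda=1/2$. Our main result (Theorems 2.7 and 3.2) is the following.

> Let $0\neq\lambda\le1/2$ and $0<\varepsilon\le1/2$. For every $\mu$ and every complementary kernel, (1.4) and (1.5) yield $x^\star$ with relative $L^1$ error at most $\varepsilon$ after at most $C(1+\Psi_\Lambda(E))$ applications, where $C$ is absolute. (A very small $c$ is first increased to $\varepsilon/4$.) On $[0,1]$ with Lebesgue measure, every deterministic algorithm with this accuracy needs at least $\Psi_\Lambda(E)/9-2$ applications in the worst case, even for continuous kernels with $0<\mathcal K<1$.

So the optimal order is $E/\log E$ for each fixed $\lambda<1/2$, and $E$ in the conservative case.

The upper bound combines two properties of $K$: it preserves positivity, and its quadratic form is nonnegative. Together they make (1.4) reduce a residual in $L^4$ by a universal factor. They also control the singular values that govern GMRES. For the lower bound we construct kernels that pass information along a chain of intervals, one link per application.

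Section 2 proves convergence and the upper bound, and Section 3 proves the lower bound. Section 4 treats the standard iterations, the classical kernel and the second solution.

## 2. Convergence analysis of (ITSNKM)

In this section $K$ is any complementary kernel, $c\ge0$, $b=\sqrt{c^2+2}$ and $\Lambda=2\log(b/c)$. Functions are real, and relations between them hold almost everywhere. We write $\int f$ for $\int f\,d\mu$ and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. The letter $C$ denotes absolute constants. By (1.2), $|Kf|\le\|f\|_1$ and

$$Kf+K^*f=\int f,\qquad \int(fKg+gKf)=\int f\int g,\qquad \int fKf=\frac12\Big(\int f\Big)^2.\tag{2.1}$$

In particular, an application of $K$ is equivalent to an application of $K^*$.

We begin with properties of the solution. The existence argument is classical [12], [14], and for finite $S$ and $c=0$ uniqueness is known from [10]. Inequality (2.2) is a form of Landau's inequality for tournaments [17].

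**Lemma 2.1.**

(a) *Equation (1.3) has exactly one nonnegative solution $u^\star=u^\star_c\in L^1$. It satisfies $\int u^\star=b-c$, and $W:=1/u^\star=c+Ku^\star$ satisfies $c\le W\le b$.*

(b) *If $c'\ge c$, then $u^\star_{c'}\le u^\star_c$ and $\|u^\star_c-u^\star_{c'}\|_1\le c'-c$.*

(c) *For nonnegative $u\in L^1$ we have $c\,\|u-u^\star\|_1\le2\|F(u)\|_1$.*

(d) *For measurable $A$ we have $c+\int_Au^\star\le\sqrt{c^2+2\mu(A)}$. Also $\|u^\star\|_2^2\le\Lambda$.*

(e) *Write $e(u)=\|u/u^\star-1\|_\infty$. If $W\ge\ell>0$ and $\|v-u^\star\|_1\le\chi\ell$ with $\chi<1$, then $c+Kv>0$ and $e\big(1/(c+Kv)\big)\le\chi/(1-\chi)$.*

*Proof.* (a), (b). Set $f_0=0$ and $f_{n+1}=(1+f_nK^*f_n)/b$. These functions increase with $n$ and decrease with $c$. By (2.1), their integrals satisfy $M_{n+1}=(1+M_n^2/2)/b$. Hence $M_n$ increases to $b-c$, the smaller root of $M^2-2bM+2$.

The limit $u^\star$ satisfies $u^\star(b-K^*u^\star)=1$. This is (1.3), because $K^*u^\star=b-c-Ku^\star$. The bounds on $W$ follow. So does (b), since the norm in (b) is the difference of the integrals.

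If $u,v$ are nonnegative solutions, then $1/u$ and $1/v$ are bounded, and
$$-\int\frac{(u-v)^2}{uv}=\int(u-v)\Big(\frac1u-\frac1v\Big)=\int(u-v)K(u-v)\ge0.$$
Thus $u=v$. This uniqueness argument does not use the sign of $c$.

(c) Put $d=u-u^\star$ and $v=(u+u^\star)/2$. Then
$$F(u)=cd+dKv+vKd=\Big(c+\int v\Big)d+v\int d-(dK^*v+vK^*d).$$
By (2.1), the last bracket has $L^1$ norm at most $\|d\|_1\int v$, and $\int F(u)=(c+\int v)\int d$. Therefore
$$c\|d\|_1\le\|F(u)\|_1+\Big|\int d\,\Big|\int v\le2\|F(u)\|_1.$$

(d) Let $p(A)=\int_Au^\star$. Integrate (1.3) over $A$ and apply (2.1) to $u^\star1_A$. This gives
$$c\,p(A)+\tfrac12p(A)^2\le\mu(A),\tag{2.2}$$
which is the first claim. For $A=\{W\le r\}$ with $r\ge c$ we have $\mu(A)\le r\,p(A)$, so $p(A)\le2(r-c)$. If $c>0$, it follows that
$$\|u^\star\|_2^2=\int\frac{dp}{W}=\frac{b-c}b+\int_c^b\frac{p\{W\le r\}}{r^2}\,dr\le2\log\frac bc-\frac{b-c}b\le\Lambda.$$

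(e) We have $|(c+Kv)/W-1|=|K(v-u^\star)|/W\le\chi$. □

**Remark 2.2.** For $\lambda<0$, equations (1.1) and (1.3) are equivalent. For $\lambda>0$, integrating (1.1) gives $m=1+\lambda m^2/2$ for $m=\int x$, which forces $\lambda\le1/2$. In that range $b=1/\sqrt\lambda$, and (1.1) reads $bu=1+uK^*u$. Its positive solutions have integral $b\mp c$. By (2.1), they are exactly the positive solutions of
$$u\,(\pm c+Ku)=1.\tag{2.3}$$
So there are at most two. Each dominates all the $f_n$ above, so $u^\star$ is the minimal one. Relative errors for $u$ and for $x$ coincide.

The next lemma is the reason for the exponent $1/4$ in (1.4). Its second part is an interpolation argument of Marcinkiewicz type.

**Lemma 2.3.** *Let $u\in L^1$ and $w=c+Ku$ be positive. Put $d\nu=uw\,d\mu$ and $Pf=K(uf)/w$, and let $\|\cdot\|$ be the norm of $L^4(\nu)$. For every bounded $f$,*
$$\int f^3\,Pf\,d\nu\ge-\frac25\|f\|^4,\qquad \|Pf\|^2\le\frac92\|f\|^2.\tag{2.4}$$

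*Proof.* The operator $P$ preserves positivity, and $P1\le1$. Define a measure on $S\times S$ by $d\pi=K(s,t)u(s)u(t)\,d\mu(s)\,d\mu(t)$. Its first marginal is at most $\nu$, and
$$\int g\,Pf\,d\nu=\iint g(s)f(t)\,d\pi,\qquad \iint f(s)f(t)\,d\pi=\frac12\Big(\int fu\Big)^2\ge0.\tag{2.5}$$

For real $\alpha,\beta$ we have
$$\alpha^3\beta+\tfrac25\alpha^4\ge\alpha\beta\min(\alpha^2,\beta^2).$$
This is clear if $|\alpha|\le|\beta|$. Otherwise it follows from $t^3-t\le2/(3\sqrt3)<2/5$ for $t=\beta/\alpha\in[-1,1]$. Put $f_r=f\,1_{\{f^2>r\}}$. Taking $\alpha=f(s)$, $\beta=f(t)$ and integrating, we obtain
$$\int f^3Pf\,d\nu+\frac25\|f\|^4\ge\int_0^\infty\iint f_r(s)f_r(t)\,d\pi\,dr\ge0.$$

For the second inequality we may assume $f\ge0$. By (2.5), $(\int_Au)^2\le2\nu(A)$. Since $K\le1$, it follows that
$$\pi(A\times B)\le\min\big\{\nu(A),\,2\sqrt{\nu(A)\nu(B)}\big\}.$$
Put $h=Pf$, $\alpha(a)=\nu\{h>a\}$ and $\beta(r)=\nu\{f>r\}$. Then
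$$\|h\|^4=\int h^3Pf\,d\nu=\int_0^\infty\!\!\int_0^\infty3a^2\,\pi(\{h>a\}\times\{f>r\})\,dr\,da.$$
The region $r\le2a/3$ contributes at most $\int_0^\infty2a^3\alpha(a)\,da=\frac12\|h\|^4$. In the other region substitute $r=\theta a$. By the Cauchy–Schwarz inequality, it contributes at most
$$\int_{2/3}^\infty\int_0^\infty6a^3\sqrt{\alpha(a)\beta(\theta a)}\,da\,d\theta\le\frac32\|h\|^2\|f\|^2\int_{2/3}^\infty\frac{d\theta}{\theta^2}=\frac94\|h\|^2\|f\|^2.$$
Since $h$ is bounded and $\nu$ is finite, rearranging gives the claim. □

Iteration (1.4) resembles the multiplicative updates of symmetric matrix scaling [16]. Its rate of convergence has a bound that involves none of the data.

**Theorem 2.4.** *Let $c\ge0$, and let $v_0\in L^1$ be positive with $Y(v_0)\ge1$. Then (1.4) is well defined, and $\delta_n=\|Y(v_n)^{1/4}-1\|_4$ satisfies*
$$\delta_{n+1}\le0.995\,\delta_n\qquad(n\ge0).$$

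*Proof.* Put $g_n=Y(v_n)^{-1/4}-1$. We show by induction that $v_n$ is positive and integrable and that $-1<g_n\le12/11$. This holds for $n=0$.

Assume it for $n$. Use the notation of Lemma 2.3 with $u=v_n$, and write $g=g_n$ and $h=Pg$. Then $-1\le h\le12/11$ and $v_{n+1}=v_n(1+g/12)$. Moreover,
$$Y(v_{n+1})=Y(v_n)\,\psi^4,\qquad \psi=\big((1+g/12)(1+h/12)\big)^{1/4}.$$
Hence
$$0<1+g_{n+1}=\frac{1+g}\psi\le\frac{1+g}{\big(\frac{11}{12}(1+g/12)\big)^{1/4}}.$$
The right side increases with $g$ and equals $1+12/11$ at $g=12/11$. This closes the induction.

From the definition of $\nu$,
$$\delta_n=\|g\|,\qquad\delta_{n+1}=\|1+g-\psi\|.$$
Write $\psi=1+(g+h)/48-R$, so that
$$\delta_{n+1}\le\frac{47}{48}\Big\|g-\frac h{47}\Big\|+\|R\|.\tag{2.6}$$

To bound $R$, let $\psi(\theta)=((1+\theta g/12)(1+\theta h/12))^{1/4}$ for $0\le\theta\le1$. With $\alpha=g/(12+\theta g)$ and $\beta=h/(12+\theta h)$,
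$$|\psi''(\theta)|=\psi(\theta)\Big(\frac{\alpha^2+\beta^2}4-\frac{(\alpha+\beta)^2}{16}\Big)\le\Big(\frac{12}{11}\Big)^{1/2}\frac{g^2+h^2}{484}.$$
Taylor's formula and $|g|,|h|\le12/11$ give $|R|\le(|g|+|h|)/840$. By (2.4), $\|R\|\le0.004\,\delta_n$.

Next, expand the fourth power and use (2.4) and Hölder's inequality:
$$\Big\|g-\frac h{47}\Big\|^4\le\Big(1+\frac{8/5}{47}+\frac{27}{47^2}+\frac{4(9/2)^{3/2}}{47^3}+\frac{(9/2)^2}{47^4}\Big)\delta_n^4\le1.047\,\delta_n^4.$$
So the first term in (2.6) is at most $0.991\,\delta_n$, and the theorem follows. □

We turn to the linear systems. The bound of a Krylov residual by a product of singular values is due to Moret [19]. We include the short argument for it.

**Lemma 2.5.** *Assume $\|u^\star\|_2^2\le\Omega<\infty$. Let $D$ be a function with $0<D\le\sqrt2\,u^\star$, and let $A\xi=DK(D\xi)$ on $L^2$. For every $r\in L^2$ and every integer $k\ge\Omega$, there is $\xi\in\operatorname{span}\{r,Ar,\dots,A^{k-1}r\}$ with*
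$$\|(I+A)\xi-r\|_2\le(240\,\Omega/k)^{k/2}\,\|r\|_2.$$
*GMRES finds such a $\xi$ with at most $k$ applications of $K$.*

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\xi\mapsto u^\star K(u^\star\xi)$, and put $d\omega=(u^\star)^2d\mu$. For a bounded kernel $G$, the Hilbert–Schmidt norm of $\xi\mapsto u^\star G(u^\star\xi)$ equals $\|G\|_{L^2(\omega\times\omega)}$.

We compare $K$ with the triangular kernel $T(s,t)=1_{\{W(t)<W(s)\}}$. The difference $|K-T|(s,t)$ equals $K(t,s)$ if $W(t)<W(s)$, and equals $K(s,t)$ otherwise. Also,
$$\int_{\{t:\,W(t)\ge W(s)\}}K(s,t)\,d\omega(t)\le u^\star(s)\,Ku^\star(s)\le1.$$
Therefore $\iint|K-T|\,d\omega\,d\omega\le2\Omega$.

Given $j\ge1$, choose quantiles $0=r_0\le r_1\le\dots\le r_j=\infty$ of $W$ such that $\omega\{r_i<W<r_{i+1}\}\le\Omega/j$. Set $T_j(s,t)=1_{\{W(t)\le r_i\}}$ when $r_i<W(s)\le r_{i+1}$. This kernel has rank at most $j-1$, and $\iint|T-T_j|\,d\omega\,d\omega\le\Omega^2/j$.

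Since $|K-T_j|\le1$, the best approximation property of singular values gives
$$j\,\sigma_{2j-1}^2\le\sum_{i\ge j}\sigma_i^2\le\iint|K-T_j|^2\,d\omega\,d\omega\le2\Omega+\frac{\Omega^2}j.$$
Taking $j=\lceil i/2\rceil$, we find $\sigma_i^2\le4\Omega(i+\Omega)/i^2\le8\Omega k/i^2$ for $i\le k$. The singular values of $A$ are at most $2\sigma_i$. Using $k!\ge(k/\mathrm e)^k$, we get
$$\prod_{i\le k}\sigma_i(A)\le\frac{(32\,\Omega k)^{k/2}}{k!}\le(240\,\Omega/k)^{k/2}.\tag{2.7}$$

By (2.1), $\langle A\xi,\xi\rangle\ge0$. If $r,Ar,\dots,A^kr$ are dependent, the Krylov space is invariant and contains the exact solution. Otherwise orthonormalize them to $q_1,\dots,q_{k+1}$, and put $h_{ij}=\langle Aq_j,q_i\rangle$. The Hessenberg matrix $H=(h_{ij})_{i,j\le k}$ has its eigenvalues in the closed right half-plane, so $|\det(I+H)|\ge1$.

Let $\xi$ have coordinates $\|r\|_2(I+H)^{-1}(1,0,\dots,0)^T$ in the basis $q_1,\dots,q_k$. Its residual is $h_{k+1,k}\,\xi_k\,q_{k+1}$. By Cramer's rule, this has norm
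$$\|r\|_2\,\frac{\prod_{j\le k}|h_{j+1,j}|}{|\det(I+H)|}.$$
The product is the absolute determinant of the triangular matrix $(\langle Aq_j,q_{i+1}\rangle)_{i,j\le k}$. It is therefore at most $\prod_{i\le k}\sigma_i(A)$, and (2.7) applies. Finally, GMRES minimizes the residual over the Krylov space. □

**Theorem 2.6.** *Assume $W\ge\ell>0$ and $\|u^\star\|_2^2\le\Omega<\infty$. Set*
$$\Gamma=4+8/\ell^2,\qquad\varepsilon_0=\min\{\Gamma^{-2},\,\mathrm e^{-\Omega},\,\Omega\},\qquad\varepsilon_{n+1}=\Gamma\varepsilon_n^2.$$
*If $e(u_0)\le\varepsilon_0$, then (ITSNKM) is well defined and $e(u_n)\le\varepsilon_n$ for all $n$. For $0<\varepsilon\le1/2$, an iterate with $e(u_n)\le\varepsilon$ is obtained with at most $C\,\Psi_\Omega(\log(1/\varepsilon))$ applications of $K$.*

*Proof.* Note that $\varepsilon_{n+1}\le\varepsilon_n^{3/2}$ and $\varepsilon_n\le1/16$. Suppose that $u=u_n$ satisfies $e(u)\le\varepsilon_n$. Put $w=c+Ku$, $Y=uw$ and $D=\sqrt{u/w}$. Then $|w/W-1|\le\varepsilon_n$, so $|\sqrt Y-1|\le\varepsilon_n$ and $D\le\sqrt2\,u^\star$. Since $F'(u)d=wd+uKd$, we have
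$$F'(u)(D\xi)=\sqrt Y\,(I+A)\xi,\tag{2.8}$$
with $A$ as in Lemma 2.5. That lemma, with $r=-F(u)/\sqrt Y$, supplies a step $d_n=D\xi$ satisfying (1.5).

Because $F$ is quadratic,
$$F'(u)(y_n-u^\star)=(u-u^\star)K(u-u^\star)+\big(F(u)+F'(u)d_n\big).$$
The first term on the right is at most $\varepsilon_n^2\,u^\star Ku^\star\le\varepsilon_n^2$ in absolute value. Write $y_n-u^\star=D\zeta$. Using (2.8), (1.5) and $\|(I+A)\zeta\|_2\ge\|\zeta\|_2$, we get
$$\|\zeta\|_2\le\frac{\varepsilon_n^2}{1-\varepsilon_n}+\varepsilon_n\big\|Y^{1/2}-Y^{-1/2}\big\|_2\le\frac{3-\varepsilon_n}{1-\varepsilon_n}\,\varepsilon_n^2\le4\varepsilon_n^2.$$
As $D\le\sqrt2/\ell$, this gives $\|y_n-u^\star\|_1\le\chi\ell$ with $\chi=\frac34\Gamma\varepsilon_n^2\le\frac14$. The second line of (1.5) says that $u_{n+1}=1/(c+Ky_n)$. So Lemma 2.1(e) yields $e(u_{n+1})\le\varepsilon_{n+1}$.

It remains to count applications. Write $\Psi=\Psi_\Omega$, which is an increasing function, and put $E_n=\log(1/\varepsilon_n)$ and $\rho=E_n/\Omega\ge1$. Take $k=\lceil720\,\Psi(E_n)\rceil$. From $\log(2+\rho)\le\sqrt{2+\rho}$ and $\rho\ge(2+\rho)/3$ we get $k/(240\,\Omega)\ge\sqrt{2+\rho}$. Hence $k\ge\Omega$ and
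$$(240\,\Omega/k)^{k/2}\le(2+\rho)^{-k/4}\le\varepsilon_n.$$
Step $n$ therefore costs at most $k+2$ applications.

Since $E_0\ge\log16$ and $1/\Omega\le\mathrm e^{E_0}$, we have $2+E_0/\Omega\le\mathrm e^{2E_0}$. Thus $\Psi(E_0)\ge1/2$, and step $n$ costs at most $726\,\Psi(E_n)$. Finally, $E_{n+1}\ge\frac32E_n$ and $\rho\ge1$ imply
$$\Psi(E_{n+1})\ge\frac32\cdot\frac{\log3}{\log(9/2)}\,\Psi(E_n)\ge1.09\,\Psi(E_n).$$
Only steps with $E_n<\log(1/\varepsilon)$ are performed, so summing a geometric series gives the bound. □

We now combine the two iterations.

**Theorem 2.7.** *Let $\mu$ be a probability measure, $\mathcal K$ a complementary kernel, $0\ne\lambda\le1/2$ and $0<\varepsilon\le1/2$. Let $E$, $\Lambda$ and $\Psi_\Lambda$ be given by (1.6).*

(a) *If $\lambda<1/2$, then (1.4) and (1.5) produce $\tilde x$ with $\|\tilde x/x^\star-1\|_\infty\le\varepsilon$, using at most $C(1+\Lambda+\Psi_\Lambda(E))$ applications of $\mathcal K$.*

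(b) *For every such $\lambda$, including $\lambda=1/2$, they produce $\tilde x$ with $\|\tilde x-x^\star\|_1\le\varepsilon\|x^\star\|_1$, using at most $C(1+\Psi_\Lambda(E))$ applications. Here $c$ is replaced by $\max\{c,\varepsilon/4\}$ when $\Lambda>E$.*

*All parameters of the algorithm depend only on $\lambda$ and $\varepsilon$.*

*Proof.* (a) By Lemma 2.1 we may take $\ell=c$ and $\Omega=\Lambda$ in Theorem 2.6. Then $\Gamma=4\mathrm e^\Lambda$ and $\varepsilon_0=\min\{\Gamma^{-2},\Lambda\}$.

Start (1.4) from $v_0=1/c$. We have $1\le Y(v_0)\le\mathrm e^\Lambda$, so
$$\delta_0\le\min\{1,\Lambda\}\,\mathrm e^\Lambda\le16\,\mathrm e^{3\Lambda}\varepsilon_0.$$
Let $m$ be the least integer with $0.995^m\le\mathrm e^{-4\Lambda}/480$. Then $m\le C(1+\Lambda)$, and Theorem 2.4 gives $\delta_m\le\varepsilon_0\mathrm e^{-\Lambda}/30$.

By Minkowski's inequality, $\|F(v_m)\|_1\le(1+\delta_m)^4-1\le15\delta_m$. Lemma 2.1(c) and $2/c^2\le\mathrm e^\Lambda$ then give
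$$\|v_m-u^\star\|_1\le30\,\delta_m/c\le c\,\varepsilon_0/2.$$
By Lemma 2.1(e), the function $u_0=1/(c+Kv_m)$ satisfies $e(u_0)\le\varepsilon_0$. It costs $m+1$ applications, and Theorem 2.6 accounts for the rest.

(b) If $\Lambda\le E$, then $\Lambda=\Psi_\Lambda(\Lambda)\log3\le\Psi_\Lambda(E)\log3$, and (a) suffices.

Let $\Lambda>E$. Then $c^2<2$, so $\|u^\star\|_1=b-c>1/2$. Put $c'=\max\{c,\varepsilon/4\}$. Lemma 2.1(b) gives $u^\star_{c'}\le u^\star$ and $\|u^\star-u^\star_{c'}\|_1\le\frac\varepsilon2\|u^\star\|_1$. It is therefore enough to apply the procedure of (a) to $c'$ with accuracy $\varepsilon/2$. The corresponding value of $\Lambda$ is at most $\log(1+32/\varepsilon^2)$, so the cost is at most $CE$. Since $\Psi_\Lambda(E)\ge E/\log3$, this proves (b). □

**Remark 2.8.** (a) We always have $\Psi_\Lambda(E)\le E/\log2$. So $C\log(1/\varepsilon)$ applications suffice in Theorem 2.7(b), whatever $\mathcal K$, $\mu$ and $\lambda\le1/2$ are.

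(b) If $\mu$ has $n$ atoms, the Krylov spaces have dimension at most $n$. The whole computation then takes $O(n^2(1+\Psi_\Lambda(E)))$ arithmetic operations and square roots.

(c) We have not tried to optimize the numerical constants.

## 3. Optimality of (ITSNKM)

Let $S=[0,1]$ with Lebesgue measure. A *deterministic algorithm with $k$ applications* knows $\lambda$ and $\varepsilon$. It chooses $f_1,\dots,f_k\in L^1$ in turn and receives $\mathcal Kf_i$ after choosing $f_i$. Each $f_i$, and the output, may depend arbitrarily on the earlier answers. By (2.1) we may work with $K$ and $u^\star$.

The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [20]. To keep the kernel bounded, we use the Hobby–Rice theorem [13]: given finitely many real integrable functions on an interval, there is a step function with values $\pm1$ that is orthogonal to all of them.

Fix $c\ge0$ and $N\ge2$, and put
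$$\tau=\min\Big\{\frac12,\frac\Lambda{2N}\Big\},\qquad a_j=b\,\mathrm e^{-(N-j)\tau},\qquad t_j=\frac{a_j^2-c^2}2.$$
Since $a_0\ge c$, we have $0\le t_0<\dots<t_N=1$. Let $I_0=[0,t_0)$, which may be empty, and $I_j=[t_{j-1},t_j)$ for $1\le j\le N$. Then
$$|I_j|=\tfrac12a_j^2(1-\mathrm e^{-2\tau})\ge\tfrac12a_j^2\,\tau\qquad(1\le j\le N).\tag{3.1}$$

On $I_i\times I_j$, let $K^0$ equal $1$ if $i\ge j+2$, equal $\frac12$ if $|i-j|\le1$, and equal $0$ if $i\le j-2$. Let $\varphi_1=1_{I_1}$. For $2\le j\le N$, let $\varphi_j$ be any step function that vanishes outside $I_j$, equals $\pm1$ on $I_j$, and has integral zero. Then
$$K(s,t)=K^0(s,t)+\frac14\sum_{j=1}^{N-1}\big(\varphi_{j+1}(s)\varphi_j(t)-\varphi_j(s)\varphi_{j+1}(t)\big)\tag{3.2}$$
is a complementary kernel.

**Lemma 3.1.** *For every kernel (3.2), the solution of (1.3) satisfies*
$$(-1)^{N-1}\int\varphi_Nu^\star\ \ge\ \beta_N:=b\,(\tau/38)^N.$$

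*Proof.* For $s\in I_j$ with $j<N$, the function $K(s,\cdot)$ vanishes beyond $t_{j+1}$. So Lemma 2.1(d) gives $W\le a_{j+1}$ on $I_j$. The same bound holds for $j=N$, because $W\le b$.

Put $m_j=\int\varphi_ju^\star$ and $m_{N+1}=0$. On $I_j$, for $2\le j\le N$, we have
$$W=\text{const}+\tfrac14(m_{j-1}-m_{j+1})\,\varphi_j.$$
Thus $u^\star$ takes constant values $u_j^\pm\ge1/a_{j+1}$ on the sets $\{\varphi_j=\pm1\}$, and
$$m_j=\tfrac12|I_j|(u_j^+-u_j^-)=\gamma_j(m_{j+1}-m_{j-1}),\qquad\gamma_j=\tfrac14|I_j|\,u_j^+u_j^-.$$
By (3.1), $\gamma_j\ge\tau\mathrm e^{-2\tau}/8\ge\tau/22$.

For $n_j=(-1)^{j-1}m_j$, the recurrence becomes
$$n_{j-1}=n_{j+1}+n_j/\gamma_j\quad(2\le j\le N),\qquad n_{N+1}=0.$$
Backward induction shows that $n_1=q\,n_N$ with $0<q\le(1+22/\tau)^{N-1}\le(23/\tau)^{N-1}$. On the other hand,
$$n_1\ge|I_1|/a_2\ge\tfrac12a_0\tau\ge\tfrac12b\,\tau\,\mathrm e^{-N/2}.$$
Since $23\sqrt{\mathrm e}<38$, we conclude that $n_N\ge\beta_N$. □

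**Theorem 3.2.** *Let $0\ne\lambda\le1/2$ and $0<\varepsilon\le1/2$. Suppose that a deterministic algorithm with $k$ applications returns $\tilde x$ with $\|\tilde x-x^\star\|_1\le\varepsilon\|x^\star\|_1$ for every continuous complementary kernel on $[0,1]^2$ with values in $(0,1)$. Then*
$$k\ge\tfrac19\,\Psi_\Lambda(E)-2.$$

*Proof.* Take $N=k+2$. We first argue with the kernels (3.2) and then make them continuous.

*Step 1: hiding the last link.* When the algorithm has chosen $f_i$, use the Hobby–Rice theorem on $I_{i+1}$ to choose $\varphi_{i+1}$ orthogonal to $1,f_1,\dots,f_i$. After the last query, choose $\varphi_N$ orthogonal to $1,f_1,\dots,f_k$.

Then $\int\varphi_jf_i=0$ whenever $j>i$. Hence $Kf_i$ depends only on $\varphi_1,\dots,\varphi_{i+1}$, and the answer can be given before the later functions are chosen. No answer involves $\varphi_N$. So the algorithm has the same output for $K$ and for the kernel $K'$ in which $\varphi_N$ is replaced by $-\varphi_N$. Lemma 3.1 applies to both kernels and shows that their solutions are at $L^1$ distance at least $2\beta_N$.

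*Step 2: continuous kernels.* Fix $\eta\in(0,1)$. Replace $K^0$ by
$$\tfrac12+\big(K^0(s,t)-\tfrac12\big)\chi(s)\chi(t),$$
where $\chi$ is continuous, $0\le\chi<1$, $\chi(t_j)=0$ for $0\le j\le N$, and $\int(1-\chi)\le\eta$.

As soon as $\varphi_j$ is chosen, replace it by a continuous $\tilde\varphi_j$ supported in the interior of $I_j$. We require $|\tilde\varphi_j|\le1$, $\|\tilde\varphi_j-\varphi_j\|_1\le\eta$, and orthogonality to the same queries as $\varphi_j$.

To construct it, take continuous functions $\psi_m$ with such supports, bounded by $1-\eta/2$ and converging almost everywhere to $(1-\eta/2)\varphi_j$. Let $Q$ map a continuous function supported in the interior of $I_j$ to the vector of its integrals against those queries. Then $Q\psi_m\to0$. If $R$ is a linear right inverse of $Q$ on its finite-dimensional range, then $RQ\psi_m\to0$ uniformly. So $\tilde\varphi_j=\psi_m-RQ\psi_m$ works for large $m$.

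With these replacements, Step 1 produces two continuous complementary kernels $\tilde K,\tilde K'$ with values in $(0,1)$ on which the algorithm has the same output. They are within $N\eta$ of $K,K'$ in $L^1([0,1]^2)$.

For any $c'>c$ we have $u^\star_{c'}\le1/c'$. So the residual of $u^\star_{c'}$ in the equation with kernel $\tilde K$ and parameter $c'$ has $L^1$ norm at most $N\eta/(c')^2$. By Lemma 2.1(b) and (c), the solutions for $K$ and $\tilde K$ at the parameter $c$ differ in $L^1$ by at most
$$2(c'-c)+2N\eta/(c')^3.$$
The same holds for $K'$ and $\tilde K'$. Before the first query, fix $c'$ and then $\eta$ so that this number is at most $\beta_N/2$. The solutions for $\tilde K$ and $\tilde K'$ are then at distance at least $\beta_N$.

*Step 3: counting.* Both solutions have norm $b-c\le b$. Hence $\varepsilon\ge\frac12(\tau/38)^N$, and
$$E\le N\log\big(152\,(2+N/\Lambda)\big)\le9N\log(2+N/\Lambda).$$
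If $N\le E$, this gives $N\ge\Psi_\Lambda(E)/9$. If $N>E$, then $N>\Psi_\Lambda(E)\log2$. Since $N=k+2$, the theorem follows. □

**Remark 3.3.** (a) Theorems 2.7(b) and 3.2 match for all $\lambda$ and $\varepsilon$ under consideration. A pointwise relative error bound implies the same relative bound in $L^1$. So Theorem 2.7(a) also has optimal order when $\varepsilon\le\mathrm e^{-\Lambda}$. We do not determine the optimal order for the pointwise error when $\varepsilon>\mathrm e^{-\Lambda}$.

(b) Theorem 3.2 concerns the worst kernel on $[0,1]$. It makes no claim about one particular kernel, a fixed finite mesh, or randomized algorithms.

## 4. Special cases and applications

We first justify the comparison made in the introduction.

**Example 4.1. Standard iterations at $\lambda=1/2$.** Here $\int x^\star=2$ for every complementary kernel. The iterates $x_{n+1}=1+\lambda x_n\mathcal Kx_n$, with $x_0=0$, increase to $x^\star$. By (2.1), their $L^1$ errors satisfy $r_{n+1}=r_n-r_n^2/4$. Hence $r_n\sim4/n$.

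The derivative of $x-1-\lambda x\mathcal Kx$ multiplies integrals by $1-\lambda\int x$. So the integrals of the Newton iterates for (1.1) follow Newton's method for $(m-2)^2=0$. From $x_0=1$, the $L^1$ error after $n$ linear solves is therefore at least $2^{-n}$, and the inverse of the derivative at $x_n$ has $L^1$ norm at least $2^{n+1}$.

Thus Theorem 2.7(b) needs only as many kernel applications, in order of magnitude, as Newton's method needs linear solves.

A mild condition on the kernel removes the dependence on the albedo even for the pointwise error.

**Proposition 4.2.** *Suppose that $\int\mathcal K(t,s)\,d\mu(t)\ge\kappa$ for a known $\kappa\in(0,1]$ and almost every $s$. Let $0<\lambda\le1/2$ and $0<\varepsilon\le1/2$. After a starting phase whose cost is bounded in terms of $\kappa$ alone, (ITSNKM) converges R-quadratically. It reaches $\|\tilde x/x^\star-1\|_\infty\le\varepsilon$ with at most*
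$$C_\kappa\,\frac{E}{\log(2+E)}$$
*applications in total, where $C_\kappa$ depends only on $\kappa$.*

*Proof.* We have $K1\ge\kappa$ and $u^\star\ge1/b$. Hence $W\ge c+\kappa/b\ge\kappa/\sqrt2$. Take $\ell=\kappa/\sqrt2$ and $\Omega=\ell^{-2}$ in Theorem 2.6, so that $\varepsilon_0$ depends only on $\kappa$.

Since $\|u^\star\|_1\le\sqrt2$, Theorem 2.7(b) provides $v$ with $\|v-u^\star\|_1\le\ell\varepsilon_0/2$ at a cost bounded in terms of $\kappa$. Apply Lemma 2.1(e) and then Theorem 2.6, both with the original value of $c$. □

**Example 4.3. The $H$-equation.** Let $\mathcal K(s,t)=s/(s+t)$, and let $\mu$ be a probability measure on $(0,1]$ with mean $1/2$. This covers Lebesgue measure and all midpoint and Gauss–Legendre rules. Since $t/(s+t)\ge t/2$, Proposition 4.2 holds with $\kappa=1/4$.

So the equation treated at $\lambda=1/4$ in [3, Example 3.1] is solved for every $0<\lambda\le1/2$, with R-quadratic convergence and $O(E/\log(2+E))$ applications. The constant is independent of the albedo and the mesh. By compactness, Proposition 4.2 also applies, with some $\kappa>0$, to each continuous complementary kernel on $[0,1]^2$ with values in $(0,1)$.

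Finally, let $0<\lambda<1/2$ and put $\sigma=\sqrt{1-2\lambda}=c/b$. Equation (1.1) may have a second positive solution $x^{\star\star}$, which corresponds to the minus sign in (2.3). By Remark 2.2, $x^{\star\star}\ge x^\star$ and
$$\frac{\|x^{\star\star}-x^\star\|_1}{\|x^{\star\star}\|_1}=\frac{2c}{b+c}=\frac{2\sigma}{1+\sigma}.$$
No bounded number of applications can guarantee a smaller error than this.

**Proposition 4.4.** *Let $0<\lambda<1/2$ and $0<\varepsilon<2\sigma/(1+\sigma)$. For every $k$ and every deterministic algorithm with $k$ applications, there is a complementary step kernel on $[0,1]^2$ for which $x^{\star\star}$ exists and the output $\tilde x$ satisfies $\|\tilde x-x^{\star\star}\|_1>\varepsilon\|x^{\star\star}\|_1$.*

*Proof.* Take an odd $N\ge k+2$ and a kernel $K$ of the form (3.2). Split $[0,1]$ into an interval $B$ of length $1-\eta$ and an interval $A$ of length $\eta$. Identify $B$ with $[0,1]$ by rescaling. Let $\varphi$ be a step function on $A$ with values $\pm1$ and integral zero.

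For $0<\alpha<1/2$, define a complementary kernel $\hat K$ by $\hat K=K$ on $B\times B$, $\hat K=\frac12$ on $A\times A$, and
$$\hat K(s,t)=\alpha\big(1+\varphi(s)\varphi_N(t)\big)\qquad(s\in A,\ t\in B).$$

We seek a positive solution of $v(-c+\hat Kv)=1$ of the following form. On $\{\varphi=\pm1\}$ it equals $2p^\pm/\eta$. On $B$ it equals a function $u$ that is constant on $I_0$, on $I_1$ and on each set $\{\varphi_j=\pm1\}$. The equation becomes
$$\begin{gathered}
u\big(-c+(1-\alpha)(p^++p^-)-\alpha(p^+-p^-)\varphi_N+(1-\eta)Ku\big)=1,\\
p^\pm W^\pm=\frac\eta2,\qquad W^\pm:=-c+\frac{p^++p^-}2+\alpha(1-\eta)\int(1\pm\varphi_N)\,u.
\end{gathered}\tag{4.1}$$
This is a finite system. Its coefficients do not depend on the choice of $\varphi$ or the $\varphi_j$.

First put $\eta=0$ and $p^+=0$, and consider the first line of (4.1) together with $W^-=0$. At $\alpha=0$ this reduced system has the solution $(u,p^-)=(u^\star,2c)$. Its Jacobian there is block triangular with diagonal blocks $F'(u^\star)$ and $\frac12$, so it is invertible by (2.8). For small $\alpha>0$ there is therefore a nearby solution with invertible Jacobian. At that solution $W^+=2\alpha\int\varphi_Nu>0$, by Lemma 3.1 and continuity.

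Fix such an $\alpha$. At this point, the derivative of $p^+W^+$ is $W^+dp^+$, and that of $p^-W^-$ is $p^-dW^-$. So the full system (4.1) also has an invertible Jacobian. For small $\eta>0$ it has a nearby solution, which is positive because $p^+=\eta/(2W^+)$. Choose $\alpha$ and then $\eta$ so small that
$$p^--p^+>\varepsilon(b+c).$$
This is possible since $\varepsilon(b+c)<2c$.

Now answer the queries as in Step 1 of the proof of Theorem 3.2. At the end, choose the remaining $\varphi_j$ and $\varphi$ orthogonal to all $k$ queries. No answer depends on $\varphi$, because both $\varphi$ and $\varphi_N$ are orthogonal to every query.

Replacing $\varphi$ by $-\varphi$ exchanges the masses $p^\pm$, which moves the solution by $2(p^--p^+)$ in $L^1$. Both solutions have norm $b+c$. So the common output has relative error greater than $\varepsilon$ for one of them. □

## References

[1] Argyros, I.K., On a class of nonlinear integral equations arising in neutron transport, Aequationes Math., 36, (1988), 99–111.

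[2] Argyros, I.K., On the number of solutions of some integral equations arising in radiative transfer, Internat. J. Math. Math. Sci., 12, (1989), 297–304.

[3] Argyros, I.K., Hilout, S., On the convergence of inexact two-step Newton-type methods using recurrent functions, East Asian Math. J., 27, (2011), 319–337.

[4] Bini, D.A., Iannazzo, B., Poloni, F., A fast Newton's method for a nonsymmetric algebraic Riccati equation, SIAM J. Matrix Anal. Appl., 30, (2008), 276–290.

[5] Bosma, P.B., de Rooij, W.A., Efficient methods to calculate Chandrasekhar's H-functions, Astron. Astrophys., 126, (1983), 283–292.

[6] Chandrasekhar, S., Radiative Transfer, Dover, New York, 1960.

[7] Crum, M.M., On an integral equation of Chandrasekhar, Quart. J. Math. Oxford, 18, (1947), 244–252.

[8] Dallas, M., Pollock, S., Newton–Anderson at singular points, arXiv:2207.12334.

[9] Dembo, R.S., Eisenstat, S.C., Steihaug, T., Inexact Newton methods, SIAM J. Numer. Anal., 19, (1982), 400–408.

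[10] Ganikhodzhaev, R.N., Quadratic stochastic operators, Lyapunov functions and tournaments, Mat. Sb., 183(8), (1992), 119–140.

[11] Guo, C.-H., Iannazzo, B., Meini, B., On the doubling algorithm for a (shifted) nonsymmetric algebraic Riccati equation, SIAM J. Matrix Anal. Appl., 29, (2007), 1083–1100.

[12] Hively, G.A., On a class of nonlinear integral equations arising in transport theory, SIAM J. Math. Anal., 9, (1978), 787–792.

[13] Hobby, C.R., Rice, J.R., A moment problem in $L_1$ approximation, Proc. Amer. Math. Soc., 16, (1965), 665–670.

[14] Kelley, C.T., Approximation of solutions of some quadratic integral equations in transport theory, J. Integral Equations, 4, (1982), 221–237.

[15] Kelley, C.T., Sachs, E.W., Multilevel algorithms for constrained compact fixed point problems, SIAM J. Sci. Comput., 15, (1994), 645–667.

[16] Knight, P.A., Ruiz, D., Uçar, B., A symmetry preserving algorithm for matrix scaling, SIAM J. Matrix Anal. Appl., 35, (2014), 931–955.

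[17] Landau, H.G., On dominance relations and the structure of animal societies III, Bull. Math. Biophys., 15, (1953), 143–148.

[18] Meini, B., Poloni, F., A Perron iteration for the solution of a quadratic vector equation arising in Markovian binary trees, SIAM J. Matrix Anal. Appl., 32, (2011), 248–261.

[19] Moret, I., A note on the superlinear convergence of GMRES, SIAM J. Numer. Anal., 34, (1997), 513–516.

[20] Nemirovsky, A.S., Yudin, D.B., Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[21] Poloni, F., Quadratic vector equations, Linear Algebra Appl., 438, (2013), 1627–1644.

[22] Saad, Y., Schultz, M.H., GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Statist. Comput., 7, (1986), 856–869.
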